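# The Optimal Trade-Off Between Samples and Bootstraps in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation can pay for the gap between the behavior and target policies in two ways. Importance sampling needs no bootstrapping but exponentially many trajectories, while one-step methods need few trajectories but a long sequence of value-function fits. Eligibility traces lie in between, and it has been unclear whether any of them makes the best possible trade. We determine the trade-off in block MDPs. Let $B$ be the size that the product of importance ratios reaches under the target policy. With $K$ rounds of regression, and up to polynomial factors, $B^{1/K}$ trajectories are necessary and sufficient to learn the value function, and $B^{1/(2K+1)}$ are necessary and sufficient to estimate the expected return. A trajectory-aware trace attains both bounds. The lower bounds hold for every pair of policies and every learner that accesses its function class through regression, even with unlimited computation and exponentially many parallel calls. In ergodic problems, a round of value fitting with $n$ trajectories is asymptotically worth exactly $(\log n)/d$ one-step backups, where $d$ is the Kullback–Leibler rate between the policies.

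## 1 Introduction

A reinforcement-learning agent must often predict the return of one policy from experience generated by another. Importance Sampling (IS) does this by reweighting whole trajectories (Precup et al., 2000). Its sample size is exponential in the divergence between the two trajectory distributions (Chatterjee & Diaconis, 2018), a difficulty known as the curse of horizon (Liu et al., 2018). Fitted Q-evaluation (FQE; Le et al., 2019) avoids products of ratios by bootstrapping. However, each fit moves reward information back only one step, and each must wait for the previous one.

Multistep methods compromise between these extremes. Per-decision methods such as Tree Backup and Retrace shrink each ratio separately (Precup et al., 2000; Munos et al., 2016). Daley et al. (2023) studied *trajectory-aware* traces, which can respond to the whole history. They gave a sufficient condition for convergence, and asked which further properties make a trace efficient and how the theory extends to function approximation. Their condition is not necessary (Daley et al., 2024), and methods outside it continue to appear (Han et al., 2026).

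Convergence results do not say how much any multistep method can gain. The closest result is due to Rowland et al. (2020), who bound from below a weighted sum of an update's standard deviation, contraction rate, and bias. Their bound comes from state-action pairs that the update's data misses, and it does not determine the number of fits needed when coverage is good.

We determine the best error achievable with $n$ trajectories and $K$ sequential fits. In effect, $K$ fits raise the sample size to the power $K$. If only the expected return is wanted, the power is $2K+1$, which we attain by running one trajectory-aware operator both backward and forward. We prove that no regression-based learner achieves a larger power. To our knowledge, these are the first matching bounds across the range from IS to FQE. Finally, we show that per-decision traces with a second-moment budget can fall short by an arbitrarily large factor in the exponent.

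## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite MDP with $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. We scale rewards so that $|R|\le1-\gamma$, and hence $|Q^\pi|\le1$. The target policy $\pi$ and behavior policy $\mu$ are known, and $\mu\ge\mu_{\min}>0$. Write
$$X_t=(S_t,A_t),\qquad \rho_t=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad \Pi_t=\prod_{k=1}^t\rho_k,\qquad \bar\rho=\max_{s,a}\frac{\pi(a|s)}{\mu(a|s)}.$$
Functions on state-action pairs are column vectors and measures are row vectors.

A trace is a sequence $\beta_0=1,\beta_1,\dots$, where $\beta_t$ depends on $X_0,\dots,X_t$. With $\delta_t=R_t+\gamma\sum_a\pi(a|S_{t+1})Q(S_{t+1},a)-Q(X_t)$, its return and operator are
$$Y(Q)=Q(X_0)+\sum_{t\ge0}\gamma^t\beta_t\delta_t,\qquad(\mathcal MQ)(x)=\mathbb E_\mu[Y(Q)\mid X_0=x].$$
Daley et al. (2023, Theorem 5.2) show that $\mathcal M$ contracts to $Q^\pi$ if
$$0\le\beta_t\le\beta_{t-1}\rho_t\quad\text{for all }t\ge1.\tag{1}$$
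The part of the return that bootstraps is the linear functional
$$G(f)=Y(f)-Y(0)=\sum_{t\ge1}\gamma^t\Big[\beta_{t-1}\sum_a\pi(a|S_t)f(S_t,a)-\beta_tf(X_t)\Big].\tag{2}$$
Thus $\mathcal MQ=\mathcal M0+ZQ$, where $(Zf)(x)=\mathbb E_\mu[G(f)\mid X_0=x]$.

Fix a start distribution $\xi$ over pairs. In the **$Q$-task**, a learner outputs a function $\hat Q$ and its error is $\xi|\hat Q-Q^\pi|$. In the **$J$-task**, it outputs a number $\hat J$ and its error is $|\hat J-J|$, where $J=\xi Q^\pi$.

## 3 Capped Eligibility Traces

Consider the Tightrope Problem of Daley et al. (2023), where a reward follows $\ell$ consecutive correct choices between two actions. Let the target always choose correctly and the behavior be uniform. IS needs about $2^\ell$ trajectories, and one-step backups need $\ell$ sweeps. Splitting the rope into $K$ pieces takes $K$ sweeps and about $2^{\ell/K}$ trajectories per piece.

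In general, ratios accumulate at a random pace. We summarize it by the *ratio profile*
$$\Psi(B)=\mathbb E_\pi\big[\gamma^{\tau(B)}\big],\qquad\tau(B)=\inf\{t\ge1:\Pi_t>B\},$$
with $X_0\sim\xi$ and $\gamma^\infty=0$. This is the fraction of the discounted horizon that remains when the IS weight first exceeds $B$.

One problem *refines* a base problem if it has the same actions and discount, and some map from its states to the base states carries its transitions, policies, and start distribution to those of the base problem. Its rewards are unrestricted. All refinements have the same law of $(\rho_t)$ under each policy, and hence the same $\Psi$. Our lower bounds hold among the refinements of any given base problem.

For a cap $C\ge1$, define the *capped trace*
$$\beta_t=\min(C,\ \beta_{t-1}\rho_t).\tag{3}$$
It satisfies (1). At $C=1$, it is Recursive Retrace (Munos et al., 2016) and also RBIS (Daley et al., 2023), both with $\lambda=1$. Unless stated otherwise, $Y$, $G$, $\mathcal M$, and $Z$ now refer to (3).

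The key property is that caps multiply when the operator is iterated.

**Lemma 3.1.** *We have $Z\ge0$, $Z\mathbf 1\le\gamma\mathbf 1$, and $\mathcal MQ^\pi=Q^\pi$. If $|Q|\le1$, then $|\mathcal MQ|\le1$. For every $L\ge1$,*
$$\xi|\mathcal M^L0-Q^\pi|\le\xi Z^L\mathbf 1\le\Psi(C^L).$$

*Proof.* We represent the trace by a randomized stopping time, as in Yu et al. (2018). Induction gives $\beta_t=\Pi_t\min(1,\,C/\max_{k\le t}\Pi_k)$. Let $U$ be an independent uniform variable on $(0,1)$ and let $\sigma=\tau(C/U)$. Then $\beta_t=\Pi_t\Pr(\sigma>t\mid X_0,\dots,X_t)$. Changing measure from $\mu$ to $\pi$ and telescoping,
$$(\mathcal MQ)(x)=\mathbb E_\pi\Big[\sum_{t<\sigma}\gamma^tR_t+\gamma^\sigma Q(X_\sigma)\ \Big|\ X_0=x\Big].\tag{4}$$
This proves the first four assertions, and hence $Q^\pi-\mathcal M^L0=Z^LQ^\pi$.

Restart the stopping rule with a fresh $U$ after each stop, obtaining times $\sigma_1,\sigma_2,\dots$. By the strong Markov property, $\xi Z^L\mathbf 1=\mathbb E_\pi\gamma^{\sigma_L}$. The ratios on each completed segment multiply to more than $C$, so $\sigma_L\ge\tau(C^L)$. ∎

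The noise grows only with the cap of a single application. Let $W=\sum_t\gamma^t\beta_t$. From any start pair, and for $|Q|\le1$,
$$1\le W\le CH,\qquad\mathbb E_\mu W\le H,\qquad\mathbb E_\mu W^2\le CH^2,\qquad|Y(Q)|\le3W.\tag{5}$$

These facts already settle the trade-off for tabular backups. Suppose each pair $x$ has $n$ independent behavior trajectories starting from it, and a record that is initially empty. A *sweep* updates all records simultaneously. The new record of $x$ is any function of its trajectories, its old record, and the old records of the pairs $(S_t,a)$, $t\ge1$, along its trajectories. The estimate at $x$ is read from its final record. This model includes nonlinear returns, signed traces, and traces that are revived after a cut.

**Proposition 3.2.** *For $n\ge K\ge1$, $K$ sweeps with the capped trace achieve expected $Q$-task error at most*
$$\Psi(C^K)+3HK\sqrt{C/\lfloor n/K\rfloor}.$$
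*For any $K$-sweep method, $B\ge1$, and integer $T\ge1$, there is a refinement on which the expected error is at least*
$$\Psi(B)-\gamma^{T+1}-\frac{(n(T+1)/\mu_{\min})^K}{B}.$$

The proof is in Appendix A. Its idea is that $K$ sweeps can splice together at most $K$ trajectories, which offers roughly $n^K$ paths. With function approximation, a learner can also transfer information between states that no trajectory connects, so a different argument is needed.

## 4 Unifying Regression-Based Algorithms

We use block MDPs (Du et al., 2019). An unknown decoder $\phi^*:\mathcal S\to\{1,\dots,m\}$ belongs to a finite class $\Phi$. A function of $(s,a)$ is *latent* if it depends only on $(\phi^*(s),a)$. The data consist of $n$ independent, infinite behavior trajectories with $X_0\sim\nu$.

**Condition 4.1 (block problem of size $\kappa$).** There are emission probabilities $o(s)>0$, summing to one on each fiber of $\phi^*$, such that
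$$P(s'|s,a)=\bar P(\phi^*(s')\mid\phi^*(s),a)\,o(s'),\qquad\nu(s,a)=\bar\nu(\phi^*(s),a)\,o(s).$$
The functions $R$, $\pi$, $\mu$, and $w_0=\xi/\nu$ are latent. Moreover, $\bar\nu\ge1/\kappa$ and $\log|\Phi|\le\kappa$.

It follows that $m|\mathcal A|\le\kappa$, but the number of states is unrestricted. The learner knows $\mathcal S,\mathcal A,\gamma,\pi,\mu,w_0$, and $\kappa$. Its function class is
$$\mathcal F=\big\{(s,a)\mapsto g(\phi(s),a):\ \phi\in\Phi,\ |g|\le1\big\}.$$

The learner accesses $\mathcal F$ through a *regression oracle*. A call specifies a continuous loss $\ell_x$ for each pair $x$. The oracle returns the full table of a minimizer of $\sum_x\ell_x(f(x))$ over $\mathcal F$, breaking ties lexicographically.

A *$K$-round learner* sees all the data and submits $K$ batches of calls. Each batch, and the final output, may depend arbitrarily on the data, earlier answers, and internal randomness. It makes at most $q$ calls in total, whatever the answers, and its other computation is free. The following are examples.

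**Importance Sampling:** $K=0$. Any truncation or normalization of the weights is allowed.

**Fitted evaluation with any return:** one round for each refresh of the target function. This covers FQE, Tree Backup, Retrace, RBIS, and traces that violate (1).

**Fitted density ratios:** one round for each fit. This covers fitted versions of forward recursions (Hallak & Mannor, 2017; Huang et al., 2023) and their combinations with value estimates or trajectory weights (Kallus & Uehara, 2019; Yuan et al., 2021).

**Ensembles and auxiliary predictions:** any number of regressions run in parallel count as one round.

## 5 Complexity Analysis

Throughout this section, let
$$L=K\ \text{ for the }Q\text{-task }(K\ge1),\qquad L=2K+1\ \text{ for the }J\text{-task }(K\ge0).$$
The constants $c_0,c_1$ are universal.

### 5.1 Upper Bounds

Split the data into $K+1$ folds of size $n'=\lfloor n/(K+1)\rfloor$. Set $Q_0=0$ and $h_0=w_0/(2\kappa)$. In round $k$, make two calls, with sums over the trajectories of fold $k$:
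$$Q_k=\arg\min_{f\in\mathcal F}\sum\big(f(X_0)-Y(Q_{k-1})\big)^2,\tag{6}$$
$$h_k=\arg\min_{f\in\mathcal F}\sum\big(f(X_0)^2-2h_{k-1}(X_0)\,G(f)\big).\tag{7}$$
Call (7) is valid because $G$ is linear. It applies the least-squares density-ratio loss of Kanamori et al. (2009) so that $w_k=2\kappa h_k$ estimates the density of $\xi Z^k$ with respect to $\nu$.

For the $Q$-task, output $Q_K$. This needs only the $K$ calls (6). For the $J$-task, average
$$\sum_{k<K}w_k(X_0)\,Y(0)+w_K(X_0)\,Y(Q_K)\tag{8}$$
over the last fold and clip the result to $[-1,1]$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$ and $\Lambda=c_0H^2\kappa^4(K+1)^5\varepsilon^{-2}\log(2n/\varepsilon)$. Suppose $n\ge\Lambda$ and set $C=n/\Lambda$. On every block problem of size $\kappa$, the expected error is at most*
$$\Psi\big((n/\Lambda)^L\big)+\varepsilon.$$

*Proof (sketch; full proof in Appendix B.1).* With exact fits, $Q_K=\mathcal M^K0$, and (8) has mean
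$$\sum_{k<K}\xi Z^k\mathcal M0+\xi Z^K\mathcal M^{K+1}0=\xi\mathcal M^{2K+1}0.\tag{9}$$
Thus $K$ applications of the operator are made forward, $K$ backward, and one in the final average. Lemma 3.1 bounds the bias. By (5), each fit needs a sample size only linear in $C$, up to logarithms. ∎

### 5.2 Lower Bounds

**Theorem 5.2.** *Fix any base problem with state set $\mathcal S$. Let $\varepsilon\in(0,1)$, $n,q\ge1$, and $T=\lceil H\log(5/\varepsilon)\rceil$. Suppose*
$$\kappa\ge c_1|\mathcal S||\mathcal A|\,LT^2\log(2nqLT/\varepsilon).$$
*For every $K$-round learner with $n$ trajectories and at most $q$ calls, there is a block refinement of size $\kappa$ on which its expected error is at least*
$$\Psi\big((14\bar\rho Tn/\varepsilon)^L\big)-\varepsilon.$$

*Proof (sketch; full proof in Appendix B.2).* A trajectory carries a hidden sign through $L$ stages and then receives that sign as reward. Clearing a stage requires a run of ratios whose product far exceeds $n$, so the data are unlikely to contain a trajectory that crosses a whole stage. Each stage masks the sign with its own random keys, which are hidden among decoys in $\Phi$.

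A stage's key is independent of the data and of the keys of nonadjacent stages, unless the stage borders one where signs are visible. An exchangeability argument then shows that the oracle exposes only one new stage per round from each such end. The $Q$-task has one such end, and the $J$-task has two. ∎

Let $B_\varepsilon=\inf\{B\ge1:\Psi(B)\le\varepsilon\}$. Together, the theorems say that
$$n>\Lambda\,B_\varepsilon^{1/L}\ \text{ suffices for error }2\varepsilon,\qquad n\ge\frac{\varepsilon}{14\bar\rho T}\,B_{2\varepsilon}^{1/L}\ \text{ is necessary for error }\varepsilon.$$

### 5.3 Examples and Exact Rates

When $n$ is superpolynomial in the horizon, the bounds determine the limiting error exactly.

**Corollary 5.3.** *Fix base dynamics, policies, and $\xi$. Suppose the state chain under $\pi$ is irreducible with stationary law $p_\pi$, and that*
$$d=\sum_sp_\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big)>0.$$
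*Let $\gamma\to1$, with $\kappa=H^5$ and $q=\lceil e^H\rceil$. Let $n$ and $K$ vary so that*
$$\frac{\log n}{\log H}\to\infty,\qquad\frac{L\log n}{dH}\to c\in(0,\infty).$$
*Then the minimax expected error of $K$-round learners over block refinements of size $\kappa$ converges to $e^{-c}$.*

*Proof.* Take $\varepsilon=1/H$. Then $L=o(H)$, $\log n=O(H)$, and $T=O(H\log H)$. The size required in Theorem 5.2 is $O(H^4\log^2H)$, and $\Lambda$ is polynomial in $H$, so both theorems eventually apply. Each evaluates $\Psi$ at some $B$ with $\log B=(c+o(1))dH$.

Under $\pi$, the ergodic theorem gives $t^{-1}\log\Pi_t\to d$ almost surely. Hence $\tau(B)/\log B\to1/d$ and $\gamma^{\tau(B)}\to e^{-c}$. Bounded convergence completes the proof. ∎

The optimal error is therefore $\gamma^{L\log n/d}+o(1)$. Each application of the capped operator is worth $(\log n)/d$ one-step backups.

To compare traces directly, define the *reach* of a trace as $\sum_t\mathbb E_\mu\beta_t$. In a one-state problem under (1), the contraction modulus is $1-(1-\gamma)\sum_t\gamma^t\mathbb E_\mu\beta_t$ (Munos et al., 2016, Remark 1). To first order in $1-\gamma$, this is $\gamma$ raised to the reach. Say that a trace has *budget* $V\ge1$ if $\gamma^{2t}\mathbb E_\mu\beta_t^2\le V$ for all $t$.

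**Proposition 5.4.** *Consider one state and $\pi\ne\mu$. Let $d=\mathrm{KL}(\pi\|\mu)$ and $d_2=\log\sum_a\pi(a)^2/\mu(a)$. Assume $g=d_2+2\log\gamma\ge d_2/2$.*

1. *The capped trace with $C=V$ has budget $V$ and reach at least $(1+\log V)/d$.*
2. *Every per-decision trace $\beta_t=\prod_{k=1}^tc_k(A_k)$ with $0\le c_k\le\pi/\mu$ and budget $V$ has reach at most $(\log V)/g+O(1)$.*
3. *If also $c_k$ does not depend on $k$, the reach is $O(1)$, however large $V$ is.*

*The implied constants depend only on $\pi$ and $\mu$.*

The proof is in Appendix C. As $\gamma\to1$, a per-decision trace needs a budget of order at least $V^{d_2/d}$ to match the capped trace. This exponent is unbounded. For $\pi=(p,1-p)$ and $\mu=(p^2,1-p^2)$, we have $d\to0$ and $d_2\to\log2$ as $p\to0$.

Part 1 also quantifies the speedup that Munos et al. (2016) anticipated for Recursive Retrace. Let $\mu$ be uniform and $\pi=(\frac12+\eta,\frac12-\eta)$. At $\lambda=1$, Retrace has reach $\sum_t(1-\eta)^t=1/\eta$. Recursive Retrace and RBIS have reach at least $1/d\sim1/(2\eta^2)$ as $\eta\to0$.

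### 5.4 Discussion

**The convergence condition costs nothing in the exponent.** The capped trace obeys (1), while Theorem 5.2 places no restriction on the regression targets. Reviving cut traces, using hindsight, or transforming returns nonlinearly cannot improve the worst-case exponent for any law of the ratios.

**The lower bound concerns sequential computation.** The hard problems have uniform latent coverage, and $\mathcal F$ is closed under Bellman backups. FQE solves them with polynomially many samples when given enough rounds. This separates Theorem 5.2 from statistical lower bounds under realizability alone (Jia et al., 2024). Masking latent states to defeat regression is related to Golowich et al. (2024) and Rohatgi & Foster (2025), who study which oracles suffice for exploration. Black-box access to a random class is in the spirit of Hazan & Koren (2016).

**Scope.** The oracle minimizes losses that are sums over individual state-action pairs, as in methods with frozen targets. Theorem 5.2 does not cover objectives that couple predictions at two states, such as Bellman-residual or minimax losses, or learners that enumerate $\Phi$. The polynomial factors are not optimized. Proposition 5.4 concerns second moments, and is not a sample-complexity lower bound for every estimator built from per-decision returns.

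## 6 Conclusion

We determined how trajectories and bootstrapping substitute for each other in off-policy evaluation. With $K$ rounds of regression, the cost of importance sampling falls to its $K$-th root for a value function and to its $(2K+1)$-th root for an expected return. Neither root can be improved, and a trajectory-aware trace attains both. The analysis does not cover control, where the target policy, and therefore the best place to cut a trace, must also be learned.

## A Tabular Sweeps: Proof of Proposition 3.2

**Upper bound.** Start from $Q_0=0$. In sweep $k$, average $Y(Q_{k-1})$ over $\lfloor n/K\rfloor$ fresh trajectories at each pair, and clip to $[-1,1]$. By (5) and Lemma 3.1, the error $e_k=Q_k-\mathcal MQ_{k-1}$ satisfies $\mathbb E|e_k(x)|\le3H\sqrt{C/\lfloor n/K\rfloor}$. Now apply Lemma 3.1 and the identity
$$Q_K-\mathcal M^K0=\sum_{k=1}^KZ^{K-k}e_k.\tag{10}$$

**Lower bound.** Refine the problem so that the state also records the history through time $T$. Let $\chi$ be a uniform sign. Pay $\chi(1-\gamma)$ from time $\tau(B)$ onward if $\tau(B)\le T$, and pay zero otherwise. At start pairs, $Q^\pi=\chi v$, where $0\le v\le1$ and $\xi v\ge\Psi(B)-\gamma^{T+1}$.

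A *chain* from $x$ is a sequence of data trajectories. The first starts at $x$, and each later one starts at a non-initial state of its predecessor, with any action. The final record of $x$ depends on $\chi$ only if some chain of $k\le K$ trajectories contains a reward. For a shortest such chain, the spliced path has junction times $1\le t_1<\dots<t_{k-1}\le\tau(B)\le T$.

Fix these times, the $k$ trajectory indices, and a history ending at its first crossing of $B$. The selected trajectories start at distinct pairs, so they are independent. They trace this history with probability at most $\mu_{\min}^{-(k-1)}$ times its probability under $\mu$, since only the junction actions are not sampled.

Ville's maximal inequality gives $\Pr_\mu(\tau(B)\le T)\le1/B$. The probability that such a chain exists is therefore at most
$$\frac1B\sum_{k=1}^Kn^k\binom T{k-1}\mu_{\min}^{-(k-1)}\le\frac{(n(T+1)/\mu_{\min})^K}B.$$
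Otherwise, the estimate is the same for both signs, and its average error at $x$ is at least $v(x)$. Averaging over $\xi$ and choosing the worse sign proves the claim. ∎

## B Additional Proofs

### B.1 Proof of Theorem 5.1

We first record two consequences of Condition 4.1.

**(a)** By (4), $\mathcal MQ$ is latent for every $Q$. Hence $\mathcal MQ\in\mathcal F$ whenever $|Q|\le1$.

**(b)** Under either policy, given the latent states and actions, each $S_t$ with $t\ge1$ has the emission law on its fiber. The traces depend only on latent states and actions. Thus each term of (2), viewed as a random measure on pairs, has an expectation with a latent density with respect to $\nu$. A latent density is bounded by $\kappa$ times the total variation norm $\|\cdot\|_1$ of its measure. In particular, for any signed measure $\eta$, the measure $\eta Z$ has a latent density bounded by $\kappa\|\eta\|_1$. Also, $\xi Z^j\le\kappa\nu$ for all $j\ge0$.

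**Lemma B.1.** *Let $X_0\sim\nu$ and let $\zeta$ be a random signed measure, possibly dependent on $X_0$. Suppose $\|\zeta\|_1\le3CH$ and $\mathbb E|\zeta|\le3H\kappa\nu$. Suppose also that some $f^*\in\mathcal F$ satisfies $\mathbb E\zeta(f)=\nu(f^*f)$ for all $f$. Let $\hat f$ minimize the average of $f(X_0)^2-2\zeta(f)$ over $\mathcal F$, using $n'$ independent copies. Then, with probability at least $1-\delta$,*
$$\nu\big((\hat f-f^*)^2\big)\le\frac{720\,CH^2\kappa z}{n'},\qquad z=\kappa+\kappa\log(2n'+1)+\log(1/\delta).$$

*Proof.* Let $V=80CH^2\kappa$. For $f\in\mathcal F$, put $h=f-f^*$ and
$$\Delta(f)=f(X_0)^2-f^*(X_0)^2-2\zeta(h).$$
Then $\mathbb E\Delta=\nu(h^2)$ and $|\Delta|\le V$. Cauchy–Schwarz gives $\zeta(h)^2\le\|\zeta\|_1\,|\zeta|(h^2)$, so
$$\mathbb E\Delta^2\le(8+72CH^2\kappa)\,\nu(h^2)\le V\nu(h^2).$$
By Bernstein's inequality, the empirical mean of $\Delta(f)$ is at least $\frac12\nu(h^2)-3Vz/n'$, except with probability $e^{-z}$.

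Take a union bound over the functions in $\mathcal F$ whose values are multiples of $1/n'$. There are at most $e^\kappa(2n'+1)^\kappa$ of them. The empirical mean of $\Delta(\hat f)$ is nonpositive, and rounding $\hat f$ to such a function $\tilde f$ changes it by at most $V/n'$. Hence $\nu((\tilde f-f^*)^2)\le8Vz/n'$. Since $|\hat f-\tilde f|\le1/n'$ and $V\ge80$, the triangle inequality gives the bound $9Vz/n'$ for $\hat f$. ∎

**Accuracy of the fits.** Set
$$\alpha=\frac{\varepsilon}{4\kappa(K+1)^2},\qquad\delta=\frac{\varepsilon}{16(K+1)}.$$
For $c_0$ large enough, the bound in Lemma B.1 is at most $\alpha^2$. Call a fit *accurate* if its $L^2(\nu)$ error is at most $\alpha$. We apply the lemma in each round, conditionally on the earlier folds.

For (6), take $\zeta(f)=Y(Q_{k-1})f(X_0)$ and $f^*=\mathcal MQ_{k-1}$. The hypotheses follow from (5) and (a).

For (7), take $\zeta=h_{k-1}(X_0)G$, and let $f^*$ be the density of $(h_{k-1}\nu)Z$. Replacing the minus sign in (2) by a plus gives a measure that dominates $|\zeta|$ and has mass at most $2W$. So (5) and (b) give both bounds on $\zeta$. By (b), $f^*\in\mathcal F$ provided $\|w_{k-1}\nu\|_1\le2$. This holds inductively, because accurate fits through round $k$ and $Z\mathbf 1\le\mathbf 1$ imply
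$$\|w_k\nu-\xi Z^k\|_1\le2\kappa k\alpha\le1.\tag{11}$$

All fits are therefore accurate except with probability $2K\delta$. Errors are at most $2$, so the exceptional event contributes at most $\varepsilon/4$ to the expected error. Assume from now on that it does not occur.

**The $Q$-task.** By (10) and (b), for every $j\ge0$,
$$\xi Z^j|Q_K-\mathcal M^K0|\le K\kappa\alpha.\tag{12}$$
Taking $j=0$ and applying Lemma 3.1 proves the claim.

**The $J$-task.** Given the first $K$ folds, (8) has mean $\sum_{k<K}(w_k\nu)\mathcal M0+(w_K\nu)\mathcal MQ_K$. By (11) and (12), this differs from (9) by at most
$$\sum_{k=0}^K2\kappa k\alpha+K\kappa\alpha\le\varepsilon/4.$$
By (5), the average over the last fold has standard deviation at most $6\kappa(K+1)H\sqrt{C/n'}\le\varepsilon/4$. Finally, Lemma 3.1 gives $|\xi\mathcal M^{2K+1}0-J|\le\Psi(C^{2K+1})$, and clipping cannot increase the error. ∎

### B.2 Proof of Theorem 5.2

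We construct a random refinement and bound the learner's average error. We may assume that its outputs lie in $[-1,1]$. Set
$$C=\frac{14nT}\varepsilon,\qquad N=\Big\lceil\frac{5n^2(T+1)^2}\varepsilon\Big\rceil,\qquad D=\Big\lceil\frac{10(L+1)(T+1)q}\varepsilon\Big\rceil.$$

**Step 1: Latent dynamics.** An *active* latent state $(s,t,k,y,c)$ consists of a base state $s$, a clock $t\in\{0,\dots,T\}$, a stage $k\in\{0,\dots,L\}$, a counter $y\in T^{-1}\mathbb Z\cap[0,\log C]$, and a color $c\in\{\pm1\}$. There are also *success* states $(s,c)$, which form stage $L+1$, and *timeout* states $s$, which belong to no stage. Both of these sets are closed under transitions.

The base state always follows the base dynamics, and the policies depend only on it. The color never changes, except that it is dropped at timeout. From an active state under action $a$:

- If $k=0$, the new stage and counter are $(1,0)$.
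- If $k\ge1$, compute $y'=\max\big(0,\ y+\lceil T\log\rho(s,a)\rceil/T\big)$, with $y'=0$ when $\rho(s,a)=0$. The new stage and counter are $(k+1,0)$ if $y'>\log C$, and $(k,y')$ otherwise. This is a rounded CUSUM test (Page, 1954).
- If the new stage is $L+1$, move to a success state. Otherwise, move to a timeout state if $t=T$, and advance the clock if $t<T$.

The reward is $(1-\gamma)c$ on the action that enters stage $L+1$ and at all success states. It is zero elsewhere.

Under $\xi$, the base pair has its given law and $t=k=y=0$. At these pairs, $Q^\pi=c\,v(s,a)$, where $v(s,a)=\mathbb E_\pi\gamma^\sigma$ and $\sigma$ is the time of the action entering stage $L+1$. Let $\bar v$ be the mean of $v$ under $\xi$.

The counter dominates the logarithm of the ratio product within the current stage. A completed stage thus contributes at most $C\bar\rho$ to $\Pi_t$, and an incomplete one at most $C$. So $t\le T$ and $\sigma>t$ imply $\Pi_t\le(C\bar\rho)^L$. It follows that
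$$\bar v\ge\Psi\big((C\bar\rho)^L\big)-\gamma^{T+1}\ge\Psi\big((C\bar\rho)^L\big)-\varepsilon/5.\tag{13}$$

**Step 2: Observations and decoders.** Call $(k,t)$ a *cell*. Each cell has a key $\theta_{k,t}:\{1,\dots,N\}\to\{\pm1\}$. An active latent state emits
$$(s,t,k,y,j,u),\qquad j\text{ uniform on }\{1,\dots,N\},\qquad u=c\,\theta_{k,t}(j).$$
Success and timeout states are observed directly.

- In the $Q$-task, stages $0,\dots,L$ are *masked*, and the color is uniform under $\xi$.
- In the $J$-task, stages $1,\dots,L$ are masked. The keys of stage $0$ are all constant and equal to one uniform sign $\chi$. Under $\xi$ we require $u=1$, so $J=\chi\bar v$.

Keys of masked cells are independent uniformly random functions. Each masked cell has a list consisting of its true key and $D-1$ independent uniformly random *decoys*. An unmasked cell has the list of the two constant keys. A decoder in $\Phi$ chooses one key from each list and uses it to recover the color.

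Let $\bar\nu$ be uniform. We have
$$m\le|\mathcal S|\big(2(L+1)(T+1)(T\log C+1)+3\big),\qquad\log|\Phi|\le(L+1)(T+1)\log D.$$
For $c_1$ large enough, every realization is a block refinement of size $\kappa$. The observed state space, the policies, and $w_0$ are the same in all realizations.

For a key $\theta$, let $\mathcal F_\theta$ be the set of $[-1,1]$-valued functions on the cell's pairs that depend on $(j,u)$ only through $u\theta(j)$. Note that $\mathcal F_\theta=\mathcal F_{-\theta}$. The class $\mathcal F$ is a product with one factor $\bigcup_{\theta\in\text{list}}\mathcal F_\theta$ for each cell, and a fixed factor for the other states. Losses are sums over pairs, so the oracle answers separately on each factor, including its tie-breaking.

**Step 3: A typical dataset.** The *skeleton* of the data consists of its base states, actions, clocks, stages, counters, and indices $j$. It is independent of the keys, the decoys, $\chi$, and the trajectory colors. The colors are independent uniform signs; a trajectory starting at timeout is given a dummy color.

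Call the skeleton *good* if all its indices are distinct and no trajectory visits three stages. There are at most $n(T+1)$ indices, so a repetition has probability at most $\varepsilon/5$.

A trajectory that visits three stages enters the middle one with counter zero and then clears it. From the last time the counter is zero, the rounded logarithms sum to more than $\log C$. This occurs on an interval of times within $\{1,\dots,T\}$, so rounding contributes at most $1$, and the ratios on the interval multiply to more than $C/e$. For each starting time, this product is a nonnegative $\mu$-martingale with mean one. Ville's inequality and a union bound give probability at most $enT/C\le\varepsilon/5$.

The skeleton is therefore good with probability at least $1-2\varepsilon/5$. **Fix a good skeleton for Steps 4–6.**

**Step 4: Independence of distant keys.** Let the *depth* $r(k)$ be the distance from stage $k$ to the nearest unmasked stage. Thus $r(k)=L+1-k$ in the $Q$-task, and $r(k)=\min(k,L+1-k)$ in the $J$-task.

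*Claim. If $r(k)\ge2$, then $\theta_{k,t}$ is uniform conditionally on the data and on all keys in masked stages of depth at most $r(k)-2$.*

Every visit to a masked cell uses a different key entry. Consequently, the following are independent uniform signs: the colors, $\chi$, the values $u$ observed in masked cells, and the unused entries of masked keys. In these coordinates, a used key entry equals the observed $u$ times the color of its trajectory. The data involve only the colors of trajectories that visit an unmasked stage.

The clock prevents a trajectory from visiting a cell twice. The used entries of $\theta_{k,t}$ therefore involve the colors of distinct trajectories. By goodness, those trajectories visit only stages of depth at least $r(k)-1\ge1$. Their colors appear neither in the data nor in the keys being conditioned on. The same is true of the unused entries of $\theta_{k,t}$, which proves the claim.

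**Step 5: The oracle advances one stage per round.** Define an *ideal run* of the learner on the same data. In round $i$, its oracle removes the true key from the list of every cell of depth greater than $i$.

Say that a cell *fails* if restoring its key would change the answer to some call in the ideal run. If no cell fails, the real and ideal runs coincide, by the product structure and induction on rounds.

A cell of depth one is never altered. Consider a cell of depth $r\ge2$, whose key is removed in rounds $1,\dots,r-1$. The calls in these rounds depend only on answers from rounds up to $r-2$. Those answers use masked true keys only at depths up to $r-2$.

Condition on those keys, the data, the learner's randomness, and the decoys of all other cells. By Step 4, the $D$ entries in this cell's list remain independent and uniform. The calls through round $r-1$, and their answers on this cell, are now determined by whichever sublist is used to answer on this cell.

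Run this process with the complete list. For each call, mark one entry $\theta$ such that $\mathcal F_\theta$ contains the answer. At most $q$ entries are marked. If an unmarked entry is deleted, each answer remains available and is still the lexicographically first minimizer. The process is then unchanged, and restoring that entry would change no answer.

Thus at most $q$ of the $D$ entries would cause failure if designated as the true key. By exchangeability, the cell fails with probability at most $q/D$. A union bound shows that the two runs differ with probability at most $\varepsilon/10$. Their expected errors therefore differ by at most $\varepsilon/5$.

**Step 6: The ideal run cannot determine the sign.**

*The $Q$-task.* Stage $0$ has depth $K+1$, so the ideal oracle never uses $\theta_{0,0}$. The output is independent of the entries of this key that the data do not use, and there are at least $N-n$ of them. At a start pair with such an index,
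$$Q^\pi=u\,\theta_{0,0}(j)\,v(s,a)$$
has a uniform sign independent of the estimate. The expected error there is at least $v(s,a)$. Under $\xi$, the pair $(j,u)$ is uniform whatever the key, so the ideal error is at least $(1-n/N)\bar v\ge\bar v-\varepsilon/5$.

*The $J$-task.* Stage $K+1$ has depth $K+1$, so the ideal oracle never uses its true keys. Call a trajectory *early* if it visits a stage numbered at most $K$. By goodness, an early trajectory never passes stage $K+1$, and so receives no reward. Simultaneously negate:

- the sign $\chi$ and the colors of all early trajectories;
- all true keys in stages $1,\dots,K$;
- the key entries in stage $K+1$ that early trajectories use.

Given the skeleton, this flips a fixed set of independent uniform signs, so it preserves their distribution. On an early trajectory, both factors of every observed $u$ are negated. On any other trajectory, neither factor is. The data are therefore unchanged.

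The ideal oracle is also unchanged, because $\mathcal F_\theta=\mathcal F_{-\theta}$ and the true keys of stage $K+1$ are never used. So the output stays the same while $J=\chi\bar v$ changes sign. The ideal error is at least $\bar v$.

**Step 7: Combining the bounds.** We lose at most $2\varepsilon/5$ to bad skeletons, $\varepsilon/5$ in Step 5, and $\varepsilon/5$ in Step 6. By (13), the real error averaged over the construction is at least $\Psi((C\bar\rho)^L)-\varepsilon$. Some realization has at least this expected error. ∎

## C Per-Decision Traces: Proof of Proposition 5.4

For the capped trace, $\mathbb E_\mu\beta_t^2\le C\,\mathbb E_\mu\beta_t\le C$. By the proof of Lemma 3.1, its reach is $\mathbb E_\pi\sigma$. Under $\pi$, the variables $\log\rho_t$ are bounded, independent, and identically distributed with mean $d>0$. Wald's identity, conditionally on $U$, gives
$$d\,\mathbb E_\pi\sigma=\mathbb E_\pi\log\Pi_\sigma\ge\mathbb E\log(C/U)=1+\log C.$$
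This proves part 1.

For the other parts, let $\tilde\pi(a)=e^{-d_2}\pi(a)\rho(a)$. This is a probability distribution with the same support as $\pi$. Choose $b\ge1$ with $\pi/b\le\tilde\pi\le b\pi$. Given $0\le c\le\rho$, put $u=c/\rho$ on this support, and let $y=\mathbb E_\mu c=\mathbb E_\pi u$. Then
$$\mathbb E_{\tilde\pi}u\ge\max\big(1-b(1-y),\ y/b\big)\ge y^{2b^2}.$$
To check the last inequality, first suppose $y\ge1-1/(2b)$. Then $1-b(1-y)\ge e^{-2b(1-y)}\ge y^{2b}$. Otherwise, $y^{2b\log b}\le1/b$, so $y/b\ge y^{1+2b\log b}$. Both exponents are at most $2b^2$.

Jensen's inequality now gives
$$\mathbb E_\mu c^2=e^{d_2}\,\mathbb E_{\tilde\pi}u^2\ge e^{d_2}(\mathbb E_\mu c)^{4b^2}.$$
Actions at different times are independent, so multiplying over $k\le t$ and using the budget yields
$$\mathbb E_\mu\beta_t\le\min\Big(1,\ \big(Ve^{-gt}\big)^{1/(4b^2)}\Big).$$
Summing over $t$ and using $g\ge d_2/2$ proves part 2. If $c_k=c$ for all $k$, take $t$-th roots and let $t\to\infty$. This gives $\mathbb E_\mu c\le e^{-d_2/(8b^2)}$, which proves part 3. ∎
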